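# ONE WRONG LABEL AND THE LOCAL MINIMA OF BACKPROPAGATION: A LARGE-SAMPLE INVESTIGATION

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Linear separability is the classical hypothesis under which the cost surface of a layered network is known to be benign. Gori and Tesi [10], and Frasconi, Gori and Tesi [7], proved that a net with one hidden layer, one output and a suitable cost has no suboptimal local minima on linearly-separable patterns, whatever its width. Real data are seldom exactly separable, so the reach of this theorem depends on its stability. In section 6.1 of [7] it is suggested, on experimental grounds, that the theorem also explains Backprop's success on *quasi* linearly-separable patterns. One would then hope to prove that a few wrong labels can only create local minima of small cost.

We show that this fails for a single wrong label, even when the inputs are random. Draw $T$ patterns from a bounded density with bounded support in a fixed dimension $d\ge2$, and label them by a hyperplane. Add one wrongly labelled pattern $p$, anywhere in the interior of a class. Let the squashing function have exponential tails, as the logistic function and $\tanh$ do. With probability tending to one as $T\to\infty$, the following holds for the cross-entropy cost, and for the costs of [7] under curvature conditions given in section 5.

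- For $d\ge3$ and any fixed number $n$ of hidden units, and for $d=2$, $n=1$, there are at least $cT^{n(d-1)}$ local minima with positive definite Hessian at which the net is nearly constant. They induce pairwise different binary codes on the hidden layer.
- For $d\ge2$ and all widths at once, there are local minima, possibly not isolated, that classify almost as badly as the majority rule or worse.

These facts follow from a more general one. Take any net of hard-limiting units whose hyperplanes pass through $p$ and whose output weights are locally optimal. Under nondegeneracy conditions, it is approximated by $cT^{n(d-1)}$ local minima (Theorem 1).

We also prove a converse for stationary points whose output neuron stays in a fixed compact range where the cost has nonzero slope (Theorem 3). At such points, the hyperplane of every active hidden unit passes within $O(\log T/T)$ of $p$. For fixed $n$, those with all units active have $O(T^{n(d-1)})$ hidden codes, with probability as close to one as desired. In this class, therefore, both the location of our minima and the order of the number of their codes are sharp.

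The results are asymptotic, and the proof needs very large $T$. They concern the shape of the cost surface. The minima have hidden weights of order $T$, and we do not claim that Backprop reaches them from small initial weights.

Section 2 reviews earlier work and section 3 fixes the notation. Section 4 constructs the minima, section 5 shows that they can lie at chance level, and section 6 proves the converse. Section 7 concludes.

## 2 What is known on local minima near linear separability?

### 2.1 Positive results

The theorems of [7, 10] have been extended to nets with shortcut connections by Liang *et al.* [12], and to leaky rectifiers by Brutzkus *et al.* [3] and Laurent and von Brecht [11]. These extensions assume exact separability.

The closest result on stability is due to Frei, Cao and Gu [8]. They consider leaky-rectifier nets of any width with fixed output weights. When an adversary corrupts a fraction $\eta$ of the labels of a distribution with margin $\gamma$, stochastic gradient descent reaches error $\tilde O(\eta/\gamma)$ from *any* initial hidden weights. Theorem 2 shows that the cost surface of squashing units has no such stability, even when one label in $T+1$ is corrupted.

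### 2.2 Constructions of local minima

Local minima for squashing units have been built from specially chosen data by Sontag and Sussmann [15], Brady *et al.* [2], Yun *et al.* [18], and Petzka and Sminchisescu [14], and from special distributions in [12]. Auer *et al.* [1] designed $T$ examples that give a single neuron $\lfloor T/d\rfloor^d$ local minima.

Ding, Li and Sun [5] allow generic inputs and arbitrary width, but choose real-valued targets for all the patterns. We borrow their idea of prescribing the residuals so that first and second order conditions hold. Here the labels are given, and the prescribed residuals must be found among the accidents of the sample. To pass to all widths we use the splitting of a hidden unit, due to Fukumizu and Amari [9] (see also [6, 14]).

Two other results are related in spirit. Long and Servedio [13] showed that a positive rate of label noise can ruin the global minimum of a convex cost over linear classifiers, on a specially designed distribution. Wang, Díaz and Jiang [17] showed that sampling can create polynomially many spurious minima, in expectation, in nonsmooth problems whose population cost is benign.

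To our knowledge, no earlier work obtains chance-level minima from one wrong label in a random separable sample, or locates and counts them.

## 3 Setting and notation

As in [7], we specify a network, a learning environment and a cost index.

- *Network.* There are $d\ge2$ inputs and $n$ hidden units. The hidden and output activations are
$$a_i(x)=w_i\cdot x+b_i,\qquad z(x)=v_0+\sum_{i=1}^n v_if(a_i(x)).$$

  **A.1** *The function $f$ is $C^2$, $f'>0$, $f(-\infty)=0$ and $f(+\infty)=1$. The ratio $f''/f'$ tends to $\kappa_->0$ at $-\infty$ and to $-\kappa_+<0$ at $+\infty$.*

  The tail condition follows from conditions (27) of [7]. Other finite limits can be absorbed in $v=(v_0,\dots,v_n)$. The output activation always lies in
$$I(v)=\Big[v_0+\sum_{i\ge1}\min(v_i,0),\ v_0+\sum_{i\ge1}\max(v_i,0)\Big].$$

- *Learning environment.* The class of $x$ is $y(x)=\operatorname{sign}\ell(x)$, where $\ell(x)=A\cdot x+A_0$. The *clean* patterns $x_1,\dots,x_T$ are independent copies of a random vector $X$, with labels $y_t=y(x_t)$. The *wrong* pattern is a fixed point $x_0=p$, with label $y_0=-y(p)$.

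  **A.2** *The vector $X$ has a bounded density with bounded support, and both classes have positive probabilities $\pi_\pm$. There is a closed ball $B$ centred at $p$ on which $\ell\ne0$ and the density is bounded below by a positive constant.*

  The classes may be separated by a margin. We fix an integer $D$ with $|X-p|\le D$, and a common bound $C_1$ for the densities of the projections $u\cdot X$, $|u|=1$.

- *Cost index.* We include the output squashing function in the cost and write
$$E_T=\sum_{t=0}^T\varphi_{y_t}(z(x_t)),\qquad \gamma_t=\varphi'_{y_t}(z(x_t)).$$

  **A.3** *The functions $\varphi_\pm$ are $C^2$, with $\varphi_+'\le0\le\varphi_-'$ and $\varphi_+(+\infty)=\varphi_-(-\infty)=0$. Both derivatives are nonzero on an open interval $J$.*

  The threshold costs of [7] satisfy A.3, with $J$ the set of activations whose output lies strictly between the targets. The quadratic cost with asymptotic targets and the cross-entropy $\varphi_\pm(z)=\log(1+e^{\mp z})$ satisfy it with $J=\mathbb R$.

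We assume A.1–A.3 throughout. "W.h.p." means with probability tending to one as $T\to\infty$. The letters $c,C$ denote positive constants independent of $T$.

A local minimum is *nondegenerate* if its Hessian is positive definite. The *hidden code* of a weight configuration is the binary matrix $(\mathbf 1[a_i(x_t)>0])_{i,t}$.

For a tuple $U=(u_1,\dots,u_n)$ of unit vectors put
$$h_U(x)=\big(1,\mathbf 1[u_1\cdot(x-p)>0],\dots,\mathbf 1[u_n\cdot(x-p)>0]\big),\qquad R(U,v)=\mathbb E\,\varphi_{y(X)}(v\cdot h_U(X)).$$
We call $(U,v)$ a *fan*. It is a net of hard-limiting units whose hyperplanes contain $p$, and $R$ is its expected cost on clean data. A fan is *regular* if

1. $u_i\ne\pm u_k$ for $i\ne k$;
2. $v_1,\dots,v_n$ are nonzero and $I(v)\subset J$;
3. $v$ is a nondegenerate local minimum of $R(U,\cdot)$.

Finally, we record what A.1 gives upon integrating $f''/f'$. Let $k=\kappa_+$ when $a\to+\infty$ and $k=-\kappa_-$ when $a\to-\infty$. Then, uniformly for bounded $h$,
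$$\frac{f'(a+h)}{f'(a)}\to e^{-kh},\qquad \frac{f''(a+h)}{f'(a)}\to-ke^{-kh},\qquad \frac{\log f'(a)}{a}\to-k. \tag{1}$$
For a fixed $0<\kappa_0<\min(\kappa_-,\kappa_+)$ and all $a$,
$$|f(a)-\mathbf 1[a>0]|+f'(a)+|f''(a)|\le Ce^{-\kappa_0|a|}. \tag{2}$$

## 4 Conditions for the presence of local minima

A unit with weights of order $T$ is sensitive only to the few patterns within a distance of order $1/T$ of its hyperplane. We first design an arrangement of such patterns that balances the pull of the wrong pattern in a stable way. We then show that this arrangement occurs along a positive fraction of the hyperplanes through $p$.

Fix a regular fan $(U^*,v^*)$. Replacing $(y,v,\varphi_\pm(z))$ by $(-y,-v,\varphi_\mp(-z))$ if necessary, we assume $y(p)=+1$. If $v_i^*<0$, we use the identity
$$v_if(a)=v_i+(-v_i)\tilde f(-a),\qquad \tilde f(a)=1-f(-a).$$
This is an invertible linear change of weights, and $\tilde f$ satisfies A.1 with $\kappa_\pm$ exchanged. We may thus assume $v_1^*,\dots,v_n^*>0$, provided unit $i$ has its own function $f_i\in\{f,\tilde f\}$. No activation will vanish on a pattern at our minima, so the change only complements some rows of their codes.

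The first Lemma describes the arrangement. We write $e_1,\dots,e_{d-1}$ for the coordinate vectors of $\mathbb R^{d-1}$.

**Lemma 1** *Let $S=2+\kappa_-/\kappa_+$ and $\xi_0=(0,0,1)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. There are finitely many distinct sites $\xi_j=(s_j,\eta_j,1)$ and masses $\mu_j>0$, $j\ge1$, with the following properties.*

*(a) Each $s_j$ equals $-2S$ or is at least $S$. Each $\eta_j$ is a nonzero multiple of some $e_l$, with $|\eta_j|\le1$. All the points $(S,\pm e_l,1)$ are sites.*

*(b) Put $k_j=\kappa_+$ if $s_j>0$ and $k_j=-\kappa_-$ otherwise. Then*
$$g(\theta)=\frac1{\kappa_-}e^{\kappa_-\theta\cdot\xi_0}+\sum_j\frac{\mu_j}{k_j}e^{-k_j\theta\cdot\xi_j}$$
*has a nondegenerate local minimum at $\theta=0$.*

Proof:
Put $\kappa=\kappa_-+\kappa_+$ and $\tau=\kappa_+/(16\kappa)$. Take three groups of $2(d-1)$ sites, and divide the mass of each group equally among its sites.

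| $s$ | $\eta$ | total mass |
|---|---|---|
| $-2S$ | $\pm\tau e_l$ | $1/2$ |
| $S$ | $\pm e_l$ | $1/2-\tau$ |
| $S(1+1/(2\tau))$ | $\pm e_l$ | $\tau$ |

Then $\sum\mu_j=1$, $\sum\mu_js_j=0$ and $\sum\mu_j\eta_j=0$. Hence $\nabla g(0)=\xi_0-\sum\mu_j\xi_j=0$.

The Hessian at $0$ is $\kappa_-\xi_0\xi_0^\top+\sum\mu_jk_j\xi_j\xi_j^\top$. By symmetry it has no entries coupling $\eta$ to the other two coordinates. Its $\eta$-block is $(\kappa_+-\kappa_-\tau^2)/(2(d-1))$ times the identity, and this factor is positive. The remaining block is
$$\begin{bmatrix}(4\kappa+\tfrac32\kappa_+-2\kappa_-)S^2&\kappa S\\ \kappa S&\kappa/2\end{bmatrix}.$$
Its first entry exceeds $2\kappa S^2$, so it is positive definite. ■

We now place one copy of the arrangement along each hyperplane of the fan. Let $g_i,S_i,\xi_{ij}=(s_{ij},\eta_{ij},1),\mu_{ij},k_{ij}$ be given by Lemma 1 for the function $f_i$.

Choose a linear isomorphism $P_i:\mathbb R^{d-1}\to(u_i^*)^\perp$ whose columns are shorter than half the radius of $B$ and are not orthogonal to any $u_k^*$, $k\ne i$. This is possible because $u_k^*\neq\pm u_i^*$. Define
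$$z_{ij}=v_0^*+v_i^*\mathbf 1[s_{ij}>0]+\sum_{k\ne i}v_k^*\mathbf 1[u_k^*\cdot P_i\eta_{ij}>0],\qquad \Delta_{ij}=-\varphi_+'(z_{ij}),\qquad\Delta_0=\varphi_-'(v_0^*).$$
The numbers $\Delta_{ij}$ and $\Delta_0$ are positive, since $I(v^*)\subset J$. For $\theta=(\theta_1,\dots,\theta_n)$ put
$$G(\theta)=\Delta_0\sum_iv_i^*g_i(\theta_i).$$
Then $\nabla G(0)=0$. We fix $m>0$ and $0<r\le1$ such that $\nabla^2G\succeq2mI$ on the ball $\Theta=\{|\theta|\le r\}$.

The construction has three small parameters $\varepsilon$, $\beta\le\varepsilon/2$ and $\lambda$, all independent of $T$. Let $V=\{|v-v^*|\le\varepsilon\}$, and let $\mathcal K_i$ be the cap of unit vectors within $\beta$ of $u_i^*$. Define a large number $L_i$ and integers $N_{ij}$ by
$$f_i'(-L_i)=\lambda,\qquad N_{ij}=\left\lfloor\frac{\lambda\,\Delta_0\,\mu_{ij}}{\Delta_{ij}\,f_i'(L_i(s_{ij}-1))}\right\rfloor. \tag{3}$$
As $\lambda\to0$ we have $L_i\to\infty$. Also $N_{ij}\to\infty$, by the last limit in (1), because $\kappa_-(2S+1)$ and $\kappa_+(S-1)$ both exceed $\kappa_-$. The relative rounding error in (3) therefore tends to zero.

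Given $u\in\mathcal K_i$, let $P_{i,u}=(I-uu^\top)P_i$. We introduce local coordinates $\xi_i(x)=(s,\eta,1)$ and parametrize the weights of unit $i$ by $\theta_i\in\mathbb R^{d+1}$:
$$x=p+\frac{L_i}{T}\,s\,u+P_{i,u}\eta,\qquad a_i(x)=L_i(s-1)+\theta_i\cdot\xi_i(x). \tag{4}$$
The map $\theta_i\mapsto(w_i,b_i)$ is an affine bijection. On the support of $X$ we have $|\eta|\le D_1$, for a constant $D_1$ independent of the small parameters.

Put $\psi(s)=(1+|s|)^2e^{-\kappa_0|s|}$. Given $\lambda$, choose $M$ larger than all the numbers $|s_{ij}|+1$ and $L_i+D_1+1$, and so large that
$$C_1L_i\int_{|s|>M}\psi\le\lambda^2/4\qquad\text{for all } i. \tag{5}$$
We may assume $L_i\ge3$. Then, for $\theta\in\Theta$, a pattern with $|s|>M$ satisfies
$$\operatorname{sign}a_i=\operatorname{sign}s,\qquad |a_i|\ge|s|. \tag{6}$$
We call such a pattern *far* for unit $i$.

A direction $u\in\mathcal K_i$ is *trapping* if both of the following hold.

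- **(T1)** For each $j$, exactly $N_{ij}$ clean patterns satisfy $|\xi_i(x)-\xi_{ij}|\le L_i^{-2}$; we say that they lie *at site $j$*. All other clean patterns are far.
- **(T2)** The sum of $\psi(s)$ over the far patterns is at most $2\lambda^2$.

**Lemma 2** *Let $\varepsilon$ and $\lambda$ be sufficiently small, and let $\beta$ be sufficiently small in terms of $\varepsilon$. Then w.h.p., for every choice of trapping directions $u_i\in\mathcal K_i$, the cost $E_T$ has a nondegenerate local minimum in $V\times\Theta$. At this minimum the matrices*
$$H_i=v_i\sum_{t=0}^T\gamma_tf_i''(a_i(x_t))\,\xi_i(x_t)\xi_i(x_t)^\top$$
*are positive definite.*

Proof:
In the first two steps, $o(1)$ denotes a quantity that can be made arbitrarily small by taking $\varepsilon,\lambda$ small and then $T$ large. It is uniform over $V\times\Theta$, and over all samples and directions satisfying (T1) and (T2). The constants in $O(\cdot)$ do not depend on $\varepsilon,\beta,\lambda,T$. The derivatives $\varphi_\pm'$ and $\varphi_\pm''$ are bounded on all the outputs that occur.

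*Step 1: outputs at the sites.* Let $x$ lie at site $j$ of unit $i$. By (4), $x=p+P_i\eta_{ij}+o(1)$. Thus $x\in B$, and its label is $+1$. Moreover,
$$a_i(x)=L_i(s_{ij}-1)+\theta_i\cdot\xi_{ij}+o(1). \tag{7}$$
For $k\ne i$, the number $u_k\cdot(x-p)$ is bounded away from zero and has the sign of $u_k^*\cdot P_i\eta_{ij}$. So $x$ is far for unit $k$. By (6) and (7), $z(x)=z_{ij}+o(1)$, and the corresponding $\gamma_t$ is $-\Delta_{ij}+o(1)$.

At the wrong pattern, $a_i(p)=-L_i+\theta_i\cdot\xi_0$ for every $i$. Hence $z(p)=v_0^*+o(1)$ and $\gamma_0=\Delta_0+o(1)$.

*Step 2: the hidden weights.* We have
$$\nabla_{\theta_i}E_T=v_i\sum_t\gamma_tf_i'(a_i(x_t))\,\xi_i(x_t).$$
By (1) and (3), the wrong pattern contributes $\lambda(\Delta_0e^{\kappa_-\theta_i\cdot\xi_0}\xi_0+o(1))$ to the sum, where $\kappa_-$ is the exponent of $f_i$. By (1), (3) and (7), the patterns at site $j$ together contribute $\lambda(-\Delta_0\mu_{ij}e^{-k_{ij}\theta_i\cdot\xi_{ij}}\xi_{ij}+o(1))$. By (2), (6) and (T2), the far patterns contribute $O(\lambda^2)$. The same computation applies with $f_i''$ in place of $f_i'$. We obtain
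$$\nabla_\theta E_T=\lambda(\nabla G(\theta)+o(1)),\qquad \operatorname{diag}(H_1,\dots,H_n)=\lambda(\nabla^2G(\theta)+o(1)), \tag{8}$$
and, taking absolute values term by term,
$$\sum_tf_i'(a_i(x_t))\,|\xi_i(x_t)|=O(\lambda). \tag{9}$$

The Hessian $\nabla^2_\theta E_T$ is the sum of $\operatorname{diag}(H_i)$ and
$$\sum_t\varphi''_{y_t}(z(x_t))\,\nabla_\theta z(x_t)\nabla_\theta z(x_t)^\top,$$
which is $O(\lambda^2)$ by (9). For small $\varepsilon,\lambda$ and large $T$, it follows that on all of $V\times\Theta$
$$H_i\succ0,\qquad\nabla_\theta^2E_T\succeq\lambda mI,\qquad|\nabla_\theta E_T(v,0)|\le\lambda mr/4.$$
Taylor's formula then gives
$$E_T(v,\theta)\ge E_T(v,0)+\lambda mr^2/4\qquad(v\in V,\ |\theta|=r). \tag{10}$$

*Step 3: the output weights.* Take $\varepsilon$ so small that $\nabla_v^2R(U^*,\cdot)\succeq2m'I$ on $V$ for some $m'>0$, and now fix $\varepsilon$ and $\lambda$. For $U=(u_1,\dots,u_n)$ put
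$$\hat R_U(v)=\frac1T\sum_{t\ge1}\varphi_{y_t}(v\cdot h_U(x_t)).$$
If $h_U(x_t)\ne h_{U^*}(x_t)$, then $x_t$ lies in one of the slabs $|u_i^*\cdot(x-p)|\le\beta D$. Their total probability is $O(\beta)$. Apply the law of large numbers to these slabs and to the finitely many values of $(y,h_{U^*})$. W.h.p., for all $U$ in the caps, $\hat R_U$ is then within $O(\beta)$ of $R(U^*,\cdot)$ in $C^2(V)$. For small $\beta$ this yields
$$\nabla^2\hat R_U\succeq m'I\ \text{ on }V,\qquad \hat R_U\ge\hat R_U(v^*)+m'\varepsilon^2/2\ \text{ on }\partial V. \tag{11}$$

By (T1), (T2), (2) and (6), the sum
$$\sum_{i}\sum_{t\ge1}\big|f_i(a_i(x_t))-\mathbf 1[u_i\cdot(x_t-p)>0]\big|$$
is bounded independently of $T$. Hence $E_T-T\hat R_U$ is bounded on $V\times\Theta$. By uniform continuity of $\varphi''_\pm$ on bounded sets, $T^{-1}\nabla_v^2E_T-\nabla^2\hat R_U$ also tends to zero uniformly. For large $T$, (11) gives
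$$\nabla_v^2E_T\succeq\tfrac12m'TI\ \text{ on }V\times\Theta,\qquad E_T(v,\theta)>E_T(v^*,\theta)\ \text{ on }\partial V\times\Theta. \tag{12}$$

By (10) and (12), the minimum of $E_T$ on $V\times\Theta$ is attained in the interior. The mixed block $\nabla_v\nabla_\theta E_T$ is bounded, by (9). The Schur complement of the $v$-block is therefore at least $(\lambda m-C/T)I$, and the full Hessian is positive definite. ■

The next Lemma shows that trapping directions are plentiful.

**Lemma 3** *Fix the parameters as in Lemma 2. There is $q>0$ such that w.h.p., for each $i$, the trapping directions fill a fraction at least $q/4$ of the surface of $\mathcal K_i$.*

Proof:
Fix $i$ and $u\in\mathcal K_i$, and let $N=\sum_jN_{ij}$. The regions around the sites in (T1) are disjoint subsets of $B$, each of volume at least $c/T$. Their probabilities are thus at least $c/T$, with a new $c$. The slab $|s|\le M$ has probability at most $C/T$. So (T1) has probability at least
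$$\frac{T!}{(T-N)!\prod_jN_{ij}!}\Big(\frac cT\Big)^N\Big(1-\frac CT\Big)^T\ge2q$$
for large $T$, where $q>0$ does not depend on $u$, $i$ or $T$.

Condition on (T1) and on which patterns lie at the sites. The other patterns are independent, and their coordinates $s$ have density at most $2C_1L_i/T$. By (5), the expected sum of $\psi(s)$ over them is at most $\lambda^2/2$.

For a fixed $M'>M$, let $\mathcal A(u)$ be the event that (T1) holds and that the sum of $\psi(s)$ over the patterns with $M<|s|\le M'$ is at most $\lambda^2$. By Markov's inequality, $\mathbb P(\mathcal A(u))\ge q$. Let $Z$ be the fraction of the cap on which $\mathcal A(u)$ holds. Then $\mathbb EZ\ge q$.

The event $\mathcal A(u)$ depends only on the patterns with $|u\cdot(x-p)|\le M'L_i/T$. For a given $x$, the fraction of directions satisfying this inequality is at most
$$C\min\{1,(T|x-p|)^{-1}\}\le C\,(T|x-p|)^{-3/4}.$$
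The Efron–Stein inequality [16] states that $\operatorname{Var}Z\le\frac12\sum_t\mathbb E(Z-Z^{(t)})^2$, where $Z^{(t)}$ is obtained by replacing $x_t$ with an independent copy. Therefore
$$\operatorname{Var}Z\le CT^{-1/2}\,\mathbb E|X-p|^{-3/2}.$$
The expectation is finite, because $d\ge2$ and the density is bounded. So $Z\ge q/2$ w.h.p.

Let $Z'$ be the fraction of directions for which the sum of $\psi(s)$ over the patterns with $|s|>M'$ exceeds $\lambda^2$. Two applications of Markov's inequality give
$$\mathbb P(Z'>q/4)\le\frac{4C_1L_i}{q\lambda^2}\int_{|s|>M'}\psi .$$
The trapping directions fill a fraction at least $Z-Z'$. Neither this set nor $q$ depends on $M'$. Letting first $T\to\infty$ and then $M'\to\infty$ proves the Lemma. ■

We can now prove the main result.

**Theorem 1** *Assume A.1–A.3. Let $(U^*,v^*)$ be a regular fan with $n$ units, and let $\varepsilon>0$. There are $c,C>0$ such that w.h.p. $E_T$ has at least $cT^{n(d-1)}$ nondegenerate local minima with pairwise different hidden codes, each satisfying, for all $i$,*
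$$|v-v^*|\le\varepsilon,\qquad\Big|\frac{w_i}{|w_i|}-u_i^*\Big|\le\varepsilon,\qquad\frac T2\le|w_i|\le2T,\qquad|a_i(p)|\le C. \tag{13}$$

Proof:
We may shrink $\varepsilon$. By Lemma 2, each tuple of trapping directions gives a nondegenerate local minimum. By (4), $w_i=T(1+\sigma/L_i)u_i+O(1)$ with $|\sigma|\le1$, and $|a_i(p)|\le L_i+1$. This gives (13).

We show that the code determines each $u_i$ to within $O(1/T)$. At our minimum, $a_i$ is negative at $p$ and positive at the patterns lying at the sites $(S_i,\pm e_l,1)$. Let $w\cdot x+b$ be any affine function with these signs, and put $\alpha=w\cdot u_i$ and $\zeta=P_{i,u_i}^\top w$. At each of those patterns,
$$0<w\cdot(x-p)=\alpha L_is/T+\zeta\cdot\eta,\qquad 0<s\le S_i+1.$$
Choose the site whose vector $\pm e_l$ has scalar product $-|\zeta|_\infty$ with $\zeta$. Since $L_i$ is large, a pattern at this site has $\zeta\cdot\eta\le-|\zeta|_\infty/2$. Hence $\alpha>0$ and $|\zeta|_\infty\le2\alpha L_i(S_i+1)/T$. It follows that $|w/|w|-u_i|\le C_2/T$ for a constant $C_2$.

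Consequently, two tuples whose minima have the same code differ by at most $2C_2/T$ in every component. For each $i$, take a maximal $3C_2/T$-separated set of trapping directions. By Lemma 3 it has at least $cT^{d-1}$ elements. The product of these $n$ sets gives the required minima. ■

**Remark 1** Lemma 2 does not assume that the cost is convex, nor that the wrong pattern has a large error. That pattern can hold all $n$ units because, for each of them, it is the least saturated pattern of the sample. ■

## 5 Examples of local minima at chance level

We now apply Theorem 1 to fans that carry almost no information on the class. The expected cost of a constant output activation $z$ is $R_0(z)=\pi_+\varphi_+(z)+\pi_-\varphi_-(z)$. In this section we add the following assumption.

**A.4** *There is $z^*\in J$ with $R_0'(z^*)=0$ and $R_0''(z^*)>0$.*

For the cross-entropy, A.4 always holds, and so does the stronger condition $\varphi''_\pm(z^*)>0$.

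Next let $F$ be the output squashing function and $o_-<o_+$ the targets, and take
$$\varphi_+(z)=(o_+-F(z))_+^\nu,\qquad\varphi_-(z)=(F(z)-o_-)_+^\nu,$$
where $\nu>2$, or $\nu=2$ with asymptotic targets. As a function of $F(z)\in(o_-,o_+)$, $R_0$ has a positive second derivative and an interior minimum. So A.4 holds again. For the quadratic cost with logistic output, the stronger condition holds when $1/3<\pi_+<2/3$. In all these cases $z^*$ is the best constant.

**Lemma 4** *Assume A.1–A.4. Suppose that $n=1$, or that $d\ge3$ and $\varphi_\pm''(z^*)>0$. Then there are regular fans with $n$ units converging to a fan $(U^0,v^0)$ such that $v^0=(z^*,0,\dots,0)$ and each $\mathbf 1[u_i^0\cdot(X-p)>0]$ is independent of $y(X)$.*

Proof:
For unit vectors $u$ define
$$\Gamma(u)=\mathbb E\big[\varphi'_{y(X)}(z^*)\,\mathbf 1[u\cdot(X-p)>0]\big].$$
This function is continuous. Since $R_0'(z^*)=0$, it is odd, and it is a fixed nonzero multiple of the covariance of the events $\{y(X)=1\}$ and $\{u\cdot(X-p)>0\}$. For $u=A/|A|$ these events are nested and have probabilities in $(0,1)$, so $\Gamma(u)\ne0$.

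Thus $\mathcal O=\{\Gamma>0\}$ and $-\mathcal O$ are disjoint nonempty open subsets of the sphere. The boundary of $\mathcal O$ is nonempty. For $d\ge3$ it is infinite, because removing finitely many points leaves the sphere connected. Choose pairwise nonparallel $u_1^0,\dots,u_n^0$ on this boundary. Then $\Gamma(u_i^0)=0$, which is the stated independence.

We have $\nabla_vR(U,v^0)=(0,\Gamma(u_1),\dots,\Gamma(u_n))$, and this vanishes at $U^0$. The Hessian in $v$ there is
$$\Lambda=\mathbb E\big[\varphi''_{y(X)}(z^*)\,h_{U^0}(X)h_{U^0}(X)^\top\big].$$
The components of $h_{U^0}$ are linearly independent in $L^2(B)$, since each indicator jumps across its own hyperplane. So $\Lambda\succ0$ when $\varphi_\pm''(z^*)>0$. For $n=1$, independence gives $\Lambda=R_0''(z^*)\,\mathbb E[h_{U^0}h_{U^0}^\top]\succ0$.

The first two $v$-derivatives of $R$ are jointly continuous in $(U,v)$. By the implicit function theorem with a continuous parameter, $R(U,\cdot)$ has, for $U$ near $U^0$, a nondegenerate local minimum
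$$v(U)=v^0-(\Lambda^{-1}+o(1))\,(0,\Gamma(u_1),\dots,\Gamma(u_n))\qquad(U\to U^0).$$

Let $Q$ be the lower right $n\times n$ block of $\Lambda^{-1}$. It is invertible, so there is a vector $\omega$ with positive entries such that $Q\omega$ has no zero entry. Since $u_i^0\in\partial\mathcal O$, the intermediate value theorem gives, for small $\delta>0$, directions $u_i$ with $\Gamma(u_i)=\delta\omega_i$ and $u_i\to u_i^0$ as $\delta\to0$. Then $(v_1,\dots,v_n)=-\delta(Q\omega+o(1))$ has no zero entry, and $I(v)$ shrinks to $z^*\in J$. These fans are regular for small $\delta$. ■

**Theorem 2** *Assume A.1–A.4 and let $\varepsilon>0$.*

*(a) Fix $n$. Suppose that $n=1$, or that $d\ge3$ and $\varphi''_\pm(z^*)>0$. Then w.h.p. $E_T$ has at least $cT^{n(d-1)}$ nondegenerate local minima with different hidden codes, at each of which $\sup_x|z(x)-z^*|\le\varepsilon$.*

*(b) Let $d\ge2$, and classify $x$ as positive when $z(x)>\vartheta$, for a fixed threshold $\vartheta$. Then w.h.p., simultaneously for all $n\ge1$, $E_T$ has at least $cT^{d-1}$ local minima with different hidden codes. At each of them $\sup_x|z(x)-z^*|\le\varepsilon$, and at least $(\min(\pi_+,\pi_-)-\varepsilon)T$ clean patterns are misclassified.*

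Proof:
Part (a) follows from Lemma 4 and Theorem 1, since $z(x)\in I(v)$.

For (b), first let $n=1$, and take the fans built in Lemma 4. Stationarity in $v$ makes the mean of $\varphi'_{y(X)}(v\cdot h_U(X))$ vanish on each side of the hyperplane. If either output level, $v_0$ or $v_0+v_1$, were equal to $z^*$, we would get $\Gamma(u_1)=0$, contrary to the construction. Both levels tend to $z^*$, so for small $\delta$ neither equals $\vartheta$.

The decision of the fan is a function of its one indicator, which in the limit is independent of the class. For small $\delta$, its error probability is therefore at least $\min(\pi_+,\pi_-)-\varepsilon/3$. Apply Theorem 1 to this fan with a sufficiently small tolerance. By (13), all the resulting nets take the same decision as the fan outside one fixed slab of probability at most $\varepsilon/3$. The law of large numbers gives (b) for $n=1$.

Now fix the sample and one of these minima, in the coordinates of section 4. Following [9], replace its hidden unit by $n$ copies, each with $1/n$ of the outgoing weight. The function $z$ is unchanged. For a nearby configuration of the wide net put
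$$\bar v=\sum_{i\ge1}v_i,\qquad\omega_i=v_i/\bar v>0,\qquad\bar\theta=\sum_i\omega_i\theta_i,\qquad W=\sum_i\omega_i|\theta_i-\bar\theta|^2.$$
Expand each hidden output around $\bar\theta$. The first order terms cancel. With $E_T^{(1)}$ denoting the cost of the one-unit net, and $H_1$ the matrix of Lemma 2 at its minimum, we get
$$E_T=E_T^{(1)}(v_0,\bar v,\bar\theta)+\frac12\sum_i\omega_i(\theta_i-\bar\theta)^\top H_1(\theta_i-\bar\theta)+o(W)$$
as the configuration tends to the split one. The first term is at least its value at the original minimum. Since $H_1\succ0$, the other two have a nonnegative sum nearby. The split configuration is thus a local minimum for every $n$. ■

**Remark 2** At these minima $E_T/T$ is close to $R_0(z^*)>0$, while $\inf E_T/T\to0$. Indeed, one steep unit along $\ell=0$ gives the clean patterns activations arbitrarily close to $\pm Z$, for any fixed $Z$, and the wrong pattern then adds a cost independent of $T$. ■

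**Remark 3** Suppose that the density is continuous almost everywhere. Then almost every value of $X$ is the centre of a ball as in A.2. Conditioning on that value shows that Theorem 2 also holds when *one randomly chosen label of a clean sample is flipped*. The constant $c$ depends on $p$, and can be replaced by $1/\log T$ in this version. ■

## 6 Where can Backprop get stuck, and why?

### 6.1 The hyperplanes must pass by the wrong pattern

Fix a compact interval $J_0\subset J$, and call a stationary point of $E_T$ *moderate* if $I(v)\subset J_0$. Call unit $i$ *active* if $v_i\ne0$. At a nondegenerate local minimum all units are active, since $E_T$ does not depend on $(w_i,b_i)$ when $v_i=0$.

We start from the sign argument of [7, 10]. At a stationary point, multiply the gradient with respect to $(w_i,b_i)$ by $(A,A_0)$. All the clean terms have one sign, and the wrong term has the other. For an active unit this gives
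$$\sum_{t=1}^T|\gamma_t|\,f'(a_i(x_t))\,|\ell(x_t)|=|\gamma_0|\,f'(a_i(p))\,|\ell(p)|. \tag{14}$$

**Lemma 5** *There is a constant $K$, independent of $n$ and $T$, with the following property. For every active unit of a moderate stationary point, at most $K$ clean patterns in $B$ have activations in the convex hull of $\{a_i(p),-1,1\}$.*

Proof:
By A.1, there is $a_0\ge1$ such that $f'$ increases on $(-\infty,-a_0]$ and decreases on $[a_0,\infty)$. Also $f'$ is bounded, and it has a positive minimum on $[-a_0,a_0]$. Hence $f'(a)\ge cf'(b)$ for every $b$ and every $a$ in the convex hull of $\{b,-1,1\}$.

At a moderate point, all the $|\gamma_t|$ lie between two positive constants. The same holds for $|\ell|$ on $B$. So each pattern in question contributes at least a fixed fraction of the right side of (14). ■

**Theorem 3** *Assume A.1–A.3 and fix $J_0$.*

*(a) W.h.p., at every moderate stationary point of a net of any width, every active unit has $w_i\ne0$ and*
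$$\frac{1+|a_i(p)|}{|w_i|}\le\frac{C\log T}{T}.$$

*(b) Fix $n$ and $\varepsilon>0$. W.h.p., every moderate stationary point with all units active satisfies $|\nabla_vR(U,v)|\le\varepsilon$, where $u_i=w_i/|w_i|$.*

*(c) Fix $n$ and $\varepsilon>0$. There is $C$ such that, for large $T$ and with probability at least $1-\varepsilon$, the moderate stationary points with all units active have at most $CT^{n(d-1)}$ different hidden codes.*

Proof:
Take a $1/T$-net of the unit sphere with $O(T^{d-1})$ elements. For $\bar u$ in the net, let $\rho(\bar u)$ be the least integer $\rho>D$ such that each of the two sets
$$\{x\in B:\ D/T\le\pm\bar u\cdot(x-p)\le\rho/T\} \tag{15}$$
contains more than $K$ clean patterns. Put $\rho(\bar u)=\infty$ if there is no such integer.

For large $T$ and integers $D<\rho\le T$, each set has probability at least $c\rho/T$. The binomial tail bound gives
$$\mathbb P(\rho(\bar u)>\rho)\le Ce^{-c\rho}. \tag{16}$$
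By a union bound, for a suitable $C$ the event $\mathcal G$ that $\rho(\bar u)\le C\log T$ for all $\bar u$ holds w.h.p.

(a) On $\mathcal G$, consider an active unit of a moderate stationary point. If $w_i=0$, every pattern has activation $a_i(p)$, contrary to Lemma 5. So let $u=w_i/|w_i|$, and choose $\bar u$ in the net within $1/T$ of $u$. On every pattern, $u\cdot(x-p)$ and $\bar u\cdot(x-p)$ differ by at most $D/T$.

The points whose activations lie in the interval of Lemma 5 form a slab normal to $u$. This slab contains $p$, and on one side it extends to distance $(1+|a_i(p)|)/|w_i|$ from $p$. It cannot contain all the patterns of either set (15). Therefore
$$\frac{1+|a_i(p)|}{|w_i|}<\frac{\rho(\bar u)+D}{T}, \tag{17}$$
which proves (a).

(b) Fix $\delta>0$. By (a), outside the slabs $|u_i\cdot(x-p)|\le\delta$ the hidden outputs converge uniformly to the indicators in $h_U$. By the Vapnik–Chervonenkis theorem [4], empirical frequencies converge uniformly to probabilities over intersections of a fixed number of halfspaces. So the slabs hold a fraction $O(\delta)$ of the sample, and the frequencies of the values of $(y,h_U)$ converge uniformly in $U$. Since $I(v)\subset J_0$ bounds $v$, we obtain, uniformly,
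$$0=T^{-1}\nabla_vE_T=\nabla_vR(U,v)+O(\delta)+o(1).$$
It remains to take $\delta$ small.

(c) Let $N_\rho(\bar u)$ be the number of clean patterns with $|\bar u\cdot(x-p)|\le(\rho+2D)/T$, and write $N(\bar u)$ for its value at $\rho=\rho(\bar u)$. By (17), on all other clean patterns $a_i$ has the sign of $\bar u\cdot(x-p)$.

By Sauer's lemma [4], halfspaces cut at most $(k+1)^{d+1}$ subsets out of $k$ points of $\mathbb R^d$. Counting also $p$, at most $(N(\bar u)+2)^{d+1}$ rows of a code are thus associated with $\bar u$.

For fixed $\rho$, the variable $N_\rho(\bar u)$ is binomial with mean $O(\rho)$. By (16) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G}(N(\bar u)+2)^{d+1}\big]\le\sum_{D<\rho\le T}\mathbb P(\rho(\bar u)=\rho)^{1/2}\big(\mathbb E(N_\rho(\bar u)+2)^{2d+2}\big)^{1/2}\le C\sum_{\rho\ge1} e^{-c\rho/2}\rho^{d+1}.$$
The last series converges. Summing over the net and using Markov's inequality, we find that with probability at least $1-\varepsilon$ there are only $O(T^{d-1})$ possible rows. A code has $n$ rows. ■

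Suppose that the interior of $J_0$ contains $I(v^*)$ for some regular fan with $n$ units. Theorems 1 and 3 then show that the number of hidden codes of moderate nondegenerate local minima has exact order $T^{n(d-1)}$ in probability. The upper bound counts codes, and leaves open how many minima share one code.

### 6.2 The role of saturation

In section 6.2 of [7], configurations with a wrongly saturated *output* neuron are shown to be saddles. In our minima the output neuron is not saturated, while the hidden units are. By Theorem 3(a), moderate stationary points cannot avoid this: each active unit needs weights of order at least $T/\log T$. The order $T$ in Theorem 1 is thus optimal up to a logarithm.

Identity (14) also shows what changes without saturation. Replace A.1 by $0<\alpha\le f'\le1$, use the cross-entropy with $\vartheta=0$, and suppose that $|\ell|\ge\ell_{\min}>0$ on the clean patterns. A misclassified pattern has $|\gamma_t|\ge1/2$, while $|\gamma_0|\le1$. Hence a stationary point with an active unit misclassifies at most
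$$\frac{2|\ell(p)|}{\alpha\,\ell_{\min}}$$
clean patterns, whatever $T$ and $n$ are. This is the counterpart for stationary points of the bound in [8]. With squashing units and the same margin, Theorem 2(b) gives a number of errors proportional to $T$.

## 7 Conclusions

The absence of bad local minima for linearly-separable patterns does not extend to quasi linearly-separable ones. For squashing functions with exponential tails and the usual costs, one wrong label in a large random sample from a bounded density with bounded support creates local minima at chance level for every width. Every regular fan through the wrong pattern is approximated by $cT^{n(d-1)}$ nondegenerate minima. Among moderate stationary points with active units, no other positions of the hyperplanes are possible, and the number of hidden codes has no larger order.

The tolerance to slight class overlap reported in [7] therefore needs an explanation that uses more than the absence of bad minima, such as the size of the initial weights. Our analysis leaves open the smallest sample size at which these minima appear, and whether they can remain nondegenerate when the width grows in proportion to $T$.

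## References

[1] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially Many Local Minima for Single Neurons", *Advances in Neural Information Processing Systems 8*, 1996.

[2] M. L. Brady, R. Raghavan, and J. Slawny, "Back-Propagation Fails to Separate Where Perceptrons Succeed", *IEEE Transactions on Circuits and Systems*, Vol. 36, 1989, pp. 665–674.

[3] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz, "SGD Learns Over-parameterized Networks that Provably Generalize on Linearly Separable Data", ICLR 2018, arXiv:1710.10174.

[4] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996, Chapters 12–13.

[5] T. Ding, D. Li, and R. Sun, "Sub-Optimal Local Minima Exist for Neural Networks with Almost All Non-Linear Activations", arXiv:1911.01413.

[6] T. Ding, D. Li, and R. Sun, "A Geometric Characterization of the Stationary Plateau for Two-Layer Neural Networks", arXiv:2606.04327.

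[7] P. Frasconi, M. Gori, and A. Tesi, "Successes and Failures of Backpropagation: A Theoretical Investigation", in *Progress in Neural Networks*, Vol. 5, Ablex, 1997.

[8] S. Frei, Y. Cao, and Q. Gu, "Provable Generalization of SGD-trained Neural Networks of Any Width in the Presence of Adversarial Label Noise", ICML 2021, arXiv:2101.01152.

[9] K. Fukumizu and S. Amari, "Local Minima and Plateaus in Hierarchical Structures of Multilayer Perceptrons", *Neural Networks*, Vol. 13, 2000, pp. 317–327.

[10] M. Gori and A. Tesi, "On the Problem of Local Minima in Backpropagation", *IEEE Transactions on PAMI*, Vol. 14, 1992, pp. 76–86.

[11] T. Laurent and J. H. von Brecht, "The Multilinear Structure of ReLU Networks", ICML 2018, arXiv:1712.10132.

[12] S. Liang, R. Sun, Y. Li, and R. Srikant, "Understanding the Loss Surface of Neural Networks for Binary Classification", ICML 2018, arXiv:1803.00909.

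[13] P. M. Long and R. A. Servedio, "Random Classification Noise Defeats All Convex Potential Boosters", *Machine Learning*, Vol. 78, 2010, pp. 287–304.

[14] H. Petzka and C. Sminchisescu, "Non-attracting Regions of Local Minima in Deep and Wide Neural Networks", arXiv:1812.06486.

[15] E. D. Sontag and H. J. Sussmann, "Backpropagation Can Give Rise to Spurious Local Minima Even for Networks without Hidden Layers", *Complex Systems*, Vol. 3, 1989, pp. 91–106.

[16] J. M. Steele, "An Efron–Stein Inequality for Nonsymmetric Statistics", *Annals of Statistics*, Vol. 14, 1986, pp. 753–758.

[17] P. Wang, M. Díaz, and L. Jiang, "Benign Population Landscapes Do Not Transfer to Empirical Risk Minimization in Nonsmooth Optimization", arXiv:2611.01384.

[18] C. Yun, S. Sra, and A. Jadbabaie, "Small Nonlinearities in Activation Functions Create Bad Local Minima in Neural Networks", ICLR 2019, arXiv:1802.03487.
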